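# Tight Convergence Rates for Tensor-Product Roadmaps in Multi-Robot Motion Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planners such as dRRT\* coordinate $R$ robots by searching the tensor product of their individual roadmaps. With $n$ uniform samples per robot in $[0,1]^d$, $d\ge2$, and connection radius $r$, this product is known to be asymptotically optimal when $\lambda=nr^d$ exceeds a constant times $\log n$. This work determines how fast it converges. For fixed $R$ and confidence level, large $\lambda$, and $r$ small relative to the clearance $\delta$, the worst-case relative excess over the best trajectory of clearance $\delta$ is $\Theta(\lambda^{-2/(d-1)})$ for total or maximum path length, $\Theta(\lambda^{-2/d})$ for Euclidean length in the composite space, and $\Theta(\lambda^{-2R/(R(d+1)-2)})$ for makespan. The condition $\lambda\to\infty$ therefore suffices for asymptotic optimality, and under a regularity assumption it is also necessary. For total or maximum length, a $(1+\epsilon)$-approximation requires in the worst case $\delta^{-d}\epsilon^{-(d-1)/2}$ random samples per robot, up to constant and logarithmic factors. The earlier multi-robot guarantee used order $(\epsilon\delta)^{-d}$ samples.

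## I. Introduction and Prior Work

A roadmap for a whole team of robots is usually too large to store. An alternative is to store one roadmap per robot and search their product implicitly [3], [4]. Dobson, Solovey, Shome, Halperin and Bekris [1, Theorem 1] proved that this product is asymptotically optimal (AO) for total path length when

$$r\ge(1+\eta)\,2\,(1/d)^{1/d}(\log n/n)^{1/d},\qquad \eta>0,$$

and based the planner dRRT\* on this fact. The journal version [2] treats total, maximum and composite Euclidean length. Recent planners still rely on a radius of this order [11]. These results give no rate of convergence.

For one robot, radii of order $n^{-1/d}$ do not give AO [5], while $nr^d\to\infty$ suffices for deterministic low-dispersion samples [6]. Solovey and Kleinbort [7] showed that random samples with a supercritical constant $nr^d$, and a larger radius at the endpoints, give a constant-factor approximation, also for dRRT\*. In random geometric graphs this factor tends to one as the degree grows [12, Lemma 11], so the qualitative threshold $nr^d\to\infty$ is to be expected. Quantitative bounds for planar hop distances appear in [13].

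The closest quantitative result for several robots is by Dayan, Solovey, Pavone and Halperin [9]. Building on [8], they obtain a $(1+\epsilon)$-approximation at clearance $\delta$ from a grid with order $(\epsilon\delta)^{-d}$ points per robot. In terms of $\lambda=nr^d$, this is an excess of order $\lambda^{-1/d}$. The lattices of [10] improve the single-robot constants and keep the exponent.

The current work proves matching upper and lower bounds for random samples (Theorems 1 and 3). The rate $\rho(\lambda)$ depends on the cost:

| Case | Cost | $\rho(\lambda)$ |
|---|---|---|
| (a) | total or maximum path length | $\lambda^{-2/(d-1)}$ |
| (b) | composite Euclidean length | $R\,\lambda^{-2/d}$ |
| (c) | composite Euclidean length, all robots moving at comparable speeds | $\lambda^{-2R/(Rd-1)}$ |
| (d) | makespan | $\lambda^{-2R/(R(d+1)-2)}$ |

The upper bounds hold for finite $n$ and arbitrary obstacles, provided $\lambda$ is large enough and $r$ is small relative to the clearance. In case (a), there is also a single set of $O(\delta^{-d}\epsilon^{-(d-1)/2}\log(1/\epsilon))$ points that serves all instances of clearance $\delta$ (Theorem 2). This improves the exponent of $1/\epsilon$ in [9] from $d$ to $(d-1)/2$. Theorem 4 replaces the radius condition of [1] by $nr^d\to\infty$.

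## II. Problem Setup and Notation

There are $R\ge2$ robots. Robot $i$ has configuration space $\mathbb C_i=[0,1]^d$, with $d\ge2$, and free space $\mathbb C_i^{\rm f}\subset\mathbb C_i$. A configuration $Q=(q_1,\dots,q_R)$ in $\mathbb C=\prod_i\mathbb C_i$ is *forbidden* if some $q_i\notin\mathbb C_i^{\rm f}$ or two robots collide. Whether $i$ and $j$ collide depends only on $(q_i,q_j)$. The forbidden configurations form $\mathbb C^{\rm o}$, and $\mathbb C^{\rm f}=\mathbb C\setminus\mathbb C^{\rm o}$.

A *trajectory* is a continuous curve $\Sigma=(\sigma_1,\dots,\sigma_R):[0,1]\to\mathbb C^{\rm f}$ of finite length from $S=(s_i)$ to $T=(t_i)$.

Write $|\cdot|$ for the Euclidean norm and for arc length in $\mathbb R^d$. For a tuple $X=(x_i)$, let $\|X\|_1,\|X\|_2,\|X\|_\infty$ be the corresponding norms of the vector $(|x_i|)$. The cost $c(\Sigma)$ is one of the following:

- *total length* $\sum_i|\sigma_i|$, which is the length of $\Sigma$ in $\|\cdot\|_1$;
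- *maximum length* $\max_i|\sigma_i|$;
- *composite Euclidean length*, the length in $\|\cdot\|_2$;
- *makespan*, the length in $\|\cdot\|_\infty$, which is the execution time under unit speed limits.

The letters $C$ and $\kappa$ denote large and small positive constants, which may change between occurrences. They depend only on $d$ in cases (a) and (b), and only on $d$ and $R$ in cases (c) and (d).

## III. Roadmaps for Composite Space Planning

Each robot independently draws $n$ uniform samples from $[0,1]^d$. The vertices of its roadmap $\mathbb G_i$ are $s_i$, $t_i$ and the samples in $\mathbb C_i^{\rm f}$. Two vertices are adjacent if the segment between them has length at most $r$ and lies in $\mathbb C_i^{\rm f}$. Throughout, $\lambda=nr^d$.

The *tensor-product roadmap* $\hat{\mathbb G}$ has the tuples of these vertices as its vertices. Along one of its edges, each robot either traverses one edge of $\mathbb G_i$ or waits, as in [1]. The team follows the straight segment in $\mathbb C$. Let $c^{(n)}$ be the least cost of a collision-free path from $S$ to $T$ in $\hat{\mathbb G}$, or $\infty$ if there is none.

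One may instead sample until $n$ free points are found. This only adds vertices, so the upper bounds persist. The two conventions coincide in Theorem 3, and in Theorem 4 they differ by a constant factor in density.

## IV. Analysis

This section first bounds $c^{(n)}$ from above, then shows that the bounds are tight, and finally derives the condition for asymptotic optimality.

### A. Rate of Convergence of $\hat{\mathbb G}$

**Definition 1** (following [1]). A trajectory is *$\delta$-robust* if $\|\Sigma(\tau)-X\|_2\ge\delta$ for all $\tau\in[0,1]$ and $X\in\mathbb C^{\rm o}$. The *robust optimum* $c^*$ is the infimum of the costs of trajectories that are $\delta$-robust for some $\delta>0$.

**Definition 2.** A trajectory is *balanced* if any two of its points at $\|\cdot\|_\infty$-distance $r/2$ differ by at least $r/4$ in the configuration of every robot.

For example, a straight trajectory is balanced if each robot travels at least half as far as every other.

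**Theorem 1.** *There is a constant $C$ with the following property. Let $0<\delta\le1/2$ and $p\ge1$. Let $\Sigma$ be a $\delta$-robust trajectory, assumed balanced in case (c). If*

$$\lambda\ge Cp\qquad\text{and}\qquad \delta\ge Cr\left(1+\frac{\log(1/\delta)}{\lambda}\right),\tag{1}$$

*then, with probability at least $1-5Re^{-p}$,*

$$c^{(n)}\le\bigl(1+C\rho(\lambda/p)\bigr)\,c(\Sigma).$$

**Remark.** In case (a), let $0<\epsilon,\eta<1$, and take $r=\kappa\delta$ and $p=\log(5R/\eta)$. Then $c^{(n)}\le(1+\epsilon)c(\Sigma)$ with probability at least $1-\eta$ once

$$n\ge C\delta^{-d}\left(\epsilon^{-(d-1)/2}\log(5R/\eta)+\log(1/\delta)\right).\tag{2}$$

The proof inscribes a polygon in $\Sigma$ and selects one vertex near the middle of each side. Regions without samples are first filled with artificial points, which are later bypassed. The first step identifies a free neighborhood of $\Sigma$ whose width does not depend on $R$.

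**Claim 1.** *If $Q\in\mathbb C$ and $\|Q-\Sigma(\tau)\|_\infty\le\delta/2$ for some $\tau$, then $Q\in\mathbb C^{\rm f}$.*

*Proof.* If $Q$ is forbidden, at most two robots are responsible. Substituting their configurations into $\Sigma(\tau)$ gives a forbidden configuration within $\|\cdot\|_2$-distance $\delta/\sqrt2$ of $\Sigma(\tau)$, a contradiction. ∎

Rescale space by $1/r$. The connection radius becomes $1$, the cube becomes $[0,1/r]^d$, the sample density becomes $\lambda$, and the clearance becomes $\Lambda=\delta/r$.

Let $P_1,\dots,P_R$ be independent Poisson processes on $\mathbb R^d$ of intensity $\nu=\lambda/(2\cdot3^d)$. Let $\mathbb H_i$ be the graph on $P_i\cup\{s_i,t_i\}$ that joins points at distance at most $1$, ignoring obstacles.

Let $F:[-1/r,2/r]^d\to[0,1/r]^d$ fold the larger cube onto the smaller by reflecting in its faces. The number of points of $P_i$ in the larger cube is Poisson with mean $n/2$, and their images are independent and uniform. The processes can therefore be coupled with the samples so that the following event fails with probability at most $e^{-n/6}$ per robot:

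**(E1)** For each $i$, all these images are samples of robot $i$.

Say that a path in the product of the $\mathbb H_i$ *tracks* $\Sigma$ if, for each of its edges, both endpoints are within $\|\cdot\|_\infty$-distance $\Lambda/2$ of a common point $\Sigma(\tau)$.

**Claim 2.** *On (E1), $c^{(n)}$ is at most the cost of any path from $S$ to $T$ that tracks $\Sigma$.*

*Proof.* Apply $F$ to the vertices. It fixes the smaller cube and does not increase distances. Hence no robot's step becomes longer, and both endpoints of each new edge lie in a set $\{Q\in\mathbb C:\|Q-\Sigma(\tau)\|_\infty\le\Lambda/2\}$. This set is convex, and it is free by Claim 1. ∎

Tile $\mathbb R^d$ by cubic *cells* of diameter $1/10$. Let $P_i^+$ consist of $P_i$ and the centers of all cells that contain no point of $P_i$. Every point of $\mathbb R^d$ is within $1/10$ of $P_i^+$.

The construction is applied to a *group* of $m$ robots. In case (a) each robot is its own group, so $m=1$. Otherwise the group is the whole team. The norm $\|\cdot\|$ is $\|\cdot\|_\infty$ in case (d) and $\|\cdot\|_2$ in the other cases.

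The next lemma is the source of the four exponents. Case (a) rests on the familiar fact that a sideways displacement changes length only quadratically (see, e.g., [13], [14]). Cases (c) and (d) also use the freedom to choose the moment at which all robots visit samples together.

**Lemma 1.** *Let $\lambda\ge Cp$, and fix $X,Y\in(\mathbb R^d)^m$ with $\|Y-X\|_\infty=1/2$. In case (c), assume $|y_i-x_i|\ge1/4$ for all $i$. There is a random $V\in\prod_iP_i^+$, within $\|\cdot\|_\infty$-distance $1/2$ of both $X$ and $Y$, whose detour*

$$\xi=\|V-X\|+\|Y-V\|-\|Y-X\|$$

*satisfies $(\mathbb E\,\xi^p)^{1/p}\le C\rho(\lambda/p)$.*

*Proof.* Put $A=(a_i)=2(Y-X)$, so that $\|A\|_2\ge\|A\|_\infty=1$. The point will have the form

$$V=X+\theta A+E,\qquad \tfrac15\le\theta\le\tfrac3{10},\qquad E=(e_i),\quad\|E\|_\infty\le\tfrac1{10}.$$

This gives the distance requirement. Apply the inequality

$$\|Z+E\|_2\le\|Z\|_2+\frac{\langle Z,E\rangle}{\|Z\|_2}+\frac{\|E\|_2^2}{2\|Z\|_2}$$

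to $\theta A+E$ and to $(\frac12-\theta)A-E$. The linear terms cancel, so in cases (a)–(c),

$$\xi\le5\|E\|_2^2.\tag{3}$$

Integrating the tail shows that, for a random variable $W\ge0$ and $1\le a\le d$,

$$\Pr[W>w]\le3e^{-bw^a}\ \text{ for all }w>0\quad\Longrightarrow\quad(\mathbb E\,W^{2p})^{1/p}\le C(p/b)^{2/a}.\tag{4}$$

*Case (a).* Choose the point of $P_i^+$ nearest to the segment $\{X+\theta A:\frac15\le\theta\le\frac3{10}\}$, which has length $1/10$. Its distance exceeds $w$ with probability at most $\exp(-\kappa\lambda w^{d-1})$. Apply (3) and (4).

*Case (b).* Take $\theta=1/4$, and let each robot choose the point of $P_i^+$ nearest to $x_i+\theta a_i$. Then $\Pr[|e_i|>w]\le\exp(-\kappa\lambda w^d)$. Apply (3), (4) and Minkowski's inequality.

*Cases (c) and (d).* Put $h=\rho(\lambda/p)^{1/2}$ in case (c) and $h=\rho(\lambda/p)$ in case (d). Since $\lambda\ge Cp$, it holds that $h\le1/20$. Let $M=\lfloor1/(20h)\rfloor$ and $\theta_j=\frac15+2hj$ for $0\le j<M$.

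Call robot $i$ *fast* if $|a_i|\ge1/2$. For a fast robot, put $u_i=a_i/|a_i|$ and consider the slabs

$$\{z:0\le\langle z-x_i-\theta_ja_i,\,u_i\rangle<h\},\qquad 0\le j<M.$$

Let $W_{ij}$ be the least distance from the line $x_i+\mathbb Ru_i$ to a point of $P_i$ in slab $j$. The slabs of one robot are disjoint, so all the $W_{ij}$ are independent. Moreover, $\Pr[W_{ij}>w]=e^{-\zeta}$, where $\zeta=\omega\nu hw^{d-1}$ and $\omega$ is the volume of the unit $(d-1)$-ball.

Let $W=\min_j\max_{i\text{ fast}}W_{ij}$. There is $\kappa=\kappa(R)\le1$ such that

$$1-(1-e^{-\zeta})^R\le\exp\bigl(-\kappa\min\{\zeta,\zeta^R\}\bigr)\quad\text{for all }\zeta>0,$$

by continuity and the behavior of the left side at $0$ and $\infty$. Also, $M\min\{\zeta,\zeta^R\}\ge M^{1/R}\zeta-1$. Thus $\Pr[W>w]\le3\exp(-\kappa M^{1/R}\zeta)$, and (4) gives

$$(\mathbb E\,W^{2p})^{1/p}\le C\bigl(h^{1-1/R}\lambda/p\bigr)^{-2/(d-1)}=C\rho(\lambda/p).\tag{5}$$

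The equality follows from the choice of $h$ in each case.

If $W>1/20$, choose $V$ as in case (b). Then $\xi\le2\|E\|\le CW^2$.

Otherwise take $\theta=\theta_j$ for a minimizing $j$. Each fast robot chooses the point attaining $W_{ij}$. Its error $e_i$ is at most $h$ along $u_i$ and at most $W$ orthogonally to $u_i$. Every other robot chooses the point of $P_i^+$ nearest to $x_i+\theta a_i$.

In case (c) all robots are fast, so (3) gives $\xi\le5R(h^2+W^2)$.

In case (d), let $\theta'$ be either $\theta$ or $\frac12-\theta$, so that $\theta'\ge1/5$. A fast robot has

$$|\theta'a_i\pm e_i|\le h+\sqrt{\theta'^2+W^2}\le\theta'+h+\tfrac52W^2.$$

Any other robot has $|\theta'a_i\pm e_i|\le\theta'/2+1/10\le\theta'$. Hence $\xi\le2h+5W^2$. In both cases (5) completes the proof. ∎

When $\lambda$ is much smaller than $\log n$, empty cells do occur along $\Sigma$. The following percolation lemma removes the artificial points. It is proven in the Appendix.

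**Lemma 2.** *Let $\lambda\ge C$. For each robot $i$ there are, almost surely, a map $\phi_i$ from $P_i^+\cup\{s_i,t_i\}$ to the vertices of $\mathbb H_i$ and integers $B_i(y)\ge0$, for $y\in\mathbb R^d$, with the following properties.*

*(i) $B_i(y)$ depends on $y$ only through its cell, and $\Pr[B_i(y)\ge k]\le e^{-\kappa\lambda k}$ for $k\ge1$.*

*(ii) Let $x,x'\in P_i^+\cup\{s_i,t_i\}$ be within $1/2$ of $y$. If $B_i(y)=0$, then $\phi_i$ fixes $x$ and $x'$. Otherwise $\mathbb H_i$ contains a walk from $\phi_i(x)$ to $\phi_i(x')$ that has length at most $C_0B_i(y)$ and stays within $C_0B_i(y)$ of $y$. Here $C_0$ depends only on $d$.*

*Proof of Theorem 1.* Consider one group, and for now let $\Sigma,S,T$ refer to that group alone. Abbreviate $\rho=\rho(\lambda/p)$.

Set $\tau_0=0$. Let $\tau_j$ be the first time after $\tau_{j-1}$ at which $\Sigma$ is at $\|\cdot\|_\infty$-distance $1/2$ from $\Sigma(\tau_{j-1})$. Write $Y_j=(y_{ij})=\Sigma(\tau_j)$. The sequence ends at an index $N\le2c(\Sigma)$. If $N=0$, the group moves along the single edge from $S$ to $T$, at cost at most $c(\Sigma)$. Assume from now on that $N\ge1$.

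For $1\le j\le N$, let $V_j$ and $\xi_j$ be given by Lemma 1 for $(Y_{j-1},Y_j)$. Put $V_0=S$ and $V_{N+1}=T$. Both $V_j$ and $V_{j+1}$ are within $\|\cdot\|_\infty$-distance $1/2$ of $Y_j$. The triangle inequality through $Y_j$ gives

$$\sum_{j=0}^N\|V_{j+1}-V_j\|\le\sum_{j=1}^N\bigl(\|Y_j-Y_{j-1}\|+\xi_j\bigr)+\|T-Y_N\|\le c(\Sigma)+\sum_{j=1}^N\xi_j.\tag{6}$$

Consider four more events, with $i$ ranging over the group.

**(E2)** $\sum_j\xi_j\le CN\rho$. Minkowski's inequality bounds the $L^p$ norm of this sum, with no independence needed. By Markov's inequality, the event fails with probability at most $e^{-p}$.

**(E3)** $B_i(s_i)=B_i(t_i)=0$ for all $i$. This fails with probability at most $2me^{-\kappa\lambda}$.

**(E4)** $\sum_i\sum_{j=0}^NB_i(y_{ij})\le N\rho$. Since $\rho\ge\lambda^{-2}$, Markov's inequality bounds the failure probability by $Cm\lambda^2e^{-\kappa\lambda}$.

**(E5)** $C_0B_i(y)\le\Lambda/4$ for all $i$ and all $y$ in the cube. A union bound over cells gives failure probability at most $Cm(\Lambda/\delta)^de^{-\kappa\lambda\Lambda}$.

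Condition (1) gives $n\ge\lambda\ge Cp$ and $\lambda\Lambda\ge C(p+\Lambda+\log(1/\delta))$. So each of (E1)–(E5) fails for the group with probability at most $me^{-p}$. The total over all groups is at most $5Re^{-p}$. Assume that none fails.

Apply the maps $\phi_i$ coordinatewise. By (E3) they fix $S$ and $T$. For $0\le j\le N$, define *move $j$*, from $\phi(V_j)$ to $\phi(V_{j+1})$, as follows. First the robots with $B_i(y_{ij})=0$ take their single steps together while the rest wait. Then the rest follow the walks of Lemma 2, one robot at a time.

This move costs at most $\|V_{j+1}-V_j\|+C_0\sum_iB_i(y_{ij})$. By (E5) and $\Lambda\ge2$, it stays within $\|\cdot\|_\infty$-distance $\Lambda/4$ of $Y_j$. By (6), (E2) and (E4), all the moves together cost at most $(1+C\rho)c(\Sigma)$. In cases (b)–(d), Claim 2 finishes the proof.

In case (a), robot $i$ now has a walk of length at most $(1+C\rho)|\sigma_i|$. These walks are interleaved by timestamps, as in [1]. Give each robot's move $j$ that robot's time $\tau_j$; a direct edge gets time $0$. Execute all moves one at a time, in order of timestamp.

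Consider a move with timestamp $\tau$ and a robot $i$ that waits during it. If $i$ has not yet moved, then $\tau=0$ and $i$ is at $\sigma_i(0)$. Otherwise let $j$ be its latest move. Then $\tau$ lies in its interval $[\tau_j,\tau_{j+1}]$, where $\tau_{N+1}=1$. So it is within $\Lambda/4+1/2\le\Lambda/2$ of $\sigma_i(\tau)$. The resulting path tracks the team's trajectory, and Claim 2 gives the bound for both total and maximum length. ∎

The same construction gives a guarantee that is uniform over instances, as in [8], [9]. The sample set is a random net for thin tubes, a standard tool in the study of dense forests and Danzer sets [15].

**Theorem 2.** *For $0<\delta,\epsilon\le1/2$ there is a set of at most $C\delta^{-d}\epsilon^{-(d-1)/2}\log(1/\epsilon)$ points in $[0,1]^d$, with $C=C(d)$, that has the following property. Let all robots use this set as their samples, with $r=\delta/2$. Then for every $R$, every instance and every $\delta$-robust $\Sigma$, the roadmap $\hat{\mathbb G}$ contains a collision-free path from $S$ to $T$ on which each robot $i$ travels at most $(1+\epsilon)|\sigma_i|$.*

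*Proof.* Rescale as before, so that $\Lambda=2$, and put $w=\sqrt\epsilon/10$. Draw $k$ uniform points in a unit cube and repeat them $\mathbb Z^d$-periodically to obtain a set $P$.

Round the endpoints of any segment of length $1/10$ to the grid of mesh $1/\lceil4\sqrt d/w\rceil$. This moves the segment by at most $w/8$. Up to periodicity there are at most $Cw^{-2d}$ rounded segments. The $w/2$-neighborhood of each has diameter less than $1$ and volume at least $\kappa w^{d-1}$, so it misses $P$ with probability at most $\exp(-\kappa kw^{d-1})$. Hence, for some $k\le Cw^{-(d-1)}\log(1/w)$, there is a choice of $P$ that comes within $w$ of every segment of length $1/10$.

Take $F(P\cap[-1/r,2/r]^d)$ as the sample set. It has at most $Cr^{-d}k$ points. Run the construction of case (a) with $P$ in place of $P_i$ and $P_i^+$. No bypass is needed, and move $j$ stays within $1/2=\Lambda/4$ of $Y_j$. By (3), every detour is at most $5w^2$. By (6), robot $i$ travels at most $(1+10w^2)|\sigma_i|$. ∎

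### B. Tightness of the Rates

**Theorem 3.** *There is a constant $\kappa>0$ such that the following hold for random samples.*

*(i) Let $r\le\kappa$ and $\rho(\lambda)\le1$. In each of the cases (a)–(d), there is an instance with $\mathbb C^{\rm f}=\mathbb C$ for which*

$$c^{(n)}\ge(1+\kappa\rho(\lambda))\,c^*$$

*with probability at least $1-Re^{-\kappa/r}$. The straight trajectory is optimal, and it is balanced in case (c). In case (b) the target depends on $\lambda$.*

*(ii) In case (a), let $\delta\le\kappa$ and $n\delta^d\ge1$. There is an instance with a $\delta$-robust optimal trajectory such that, with probability at least $1-Re^{-\kappa/\delta}$, every connection radius gives*

$$c^{(n)}\ge\bigl(1+\kappa(n\delta^d)^{-2/(d-1)}\bigr)\,c^*.$$

**Remark.** For fixed $R$ and $p$, part (i) matches Theorem 1 up to constants. Part (ii) shows that no choice of radius avoids the term $\delta^{-d}\epsilon^{-(d-1)/2}$ in (2).

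The main tool is a first-moment count of paths, of a kind common in first-passage percolation (see, e.g., [17]). Work again in rescaled units. Fix $m$ robots, a point $V_0\in(\mathbb R^d)^m$ and a measurable set $\Omega\subset(\mathbb R^d)^m$. A *chain* is a sequence $V_0,V_1,\dots,V_k$ with increments in $\Omega$, in which $V_1,\dots,V_k$ are tuples of samples and no robot uses a sample twice.

**Lemma 3.** *Let $g\ge0$ be measurable, and let $\gamma>0$ satisfy $\lambda^m\int_\Omega e^{-g/\gamma}\le1/(2e)$. For $x>0$, with probability at least $1-e^{-x}$, every chain satisfies*

$$\sum_{j=1}^kg(V_j-V_{j-1})\ge\gamma(k-x).$$

*Proof.* Give a chain the weight $\exp\bigl(k-\sum_jg(V_j-V_{j-1})/\gamma\bigr)$. There are at most $n^{mk}$ choices of sample indices for a chain with $k$ steps, and the chosen samples have joint density at most $r^{dmk}$. Integrating over the increments bounds the expected total weight of these chains by $(e\lambda^m\int_\Omega e^{-g/\gamma})^k\le2^{-k}$. The sum over $k\ge1$ is at most $1$. A violating chain has weight greater than $e^x$, so Markov's inequality applies. ∎

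*Proof of Theorem 3.* Let $u$ be the first coordinate direction and $L=1/(2r)$. In part (i) there are no obstacles or collisions. Unless stated otherwise, $t_i=s_i+Lu$ for all $i$. Note that $\rho(\lambda)\le1$ implies $\lambda\ge1$.

*Case (a).* Take $m=1$, let $\Omega$ be the unit ball, and put $g(z)=|z|-\langle z,u\rangle$. On $\Omega$ it holds that $g(z)\ge|z^\perp|^2/2$, where $z^\perp$ is the component orthogonal to $u$. Thus $\int_\Omega e^{-g/\gamma}\le C\gamma^{(d-1)/2}$, and Lemma 3 applies with $\gamma=\kappa\lambda^{-2/(d-1)}$. Use it for each robot with $x=L/2$.

Erase the loops from a robot's walk. The remaining path has $k\ge L-1$ interior vertices, which form a chain from $s_i$. Its length minus $L$ is the sum of $g$ over its edges, and so is at least $\gamma(L/2-1)\ge\gamma L/4$. This holds for every robot, which proves the bound for both costs.

*Case (b).* Here one robot is fast and the others should ideally move more slowly than their samples allow. Put $h=\lambda^{-1/d}$, so that $Rh^2\le1$. Take $m=1$, $\Omega=\mathbb R^d$ and

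$$g(z)=\min\{|z|/h,\ |z|^2/h^2\}.$$

Substituting $z=hz'$ shows that Lemma 3 applies with a constant $\gamma=\gamma(d)\le1$. Put $\beta=\gamma/12$, and set $t_i=s_i+\beta hLu$ for $i\ge2$. Use the lemma for these robots with $x=\beta L/4$.

Suppose the loop-erased path of robot $i\ge2$ has $k$ interior vertices, and let $G_i$ be the sum of $g$ over its edges. Since $|z|/h\le g(z)+1$,

$$\beta L\le G_i+k+1\le2G_i/\gamma+\beta L/4+1.$$

For $\beta L\ge4$ this gives $G_i\ge\gamma\beta L/4=3\beta^2L$.

Now let $\Delta=(\Delta_i)$ be the increment along any edge of $\hat{\mathbb G}$, and put $b^2=\sum_{i\ge2}|\Delta_i|^2$. Since $|\Delta_1|\le1$,

$$\|\Delta\|_2-|\Delta_1|\ge\frac{b^2}{2+b}\ge\frac{\min\{b,b^2\}}3\ge\frac{h^2}3\sum_{i\ge2}g(\Delta_i).$$

The last step uses $h\sum_{i\ge2}|\Delta_i|\le h\sqrt R\,b\le b$. Summing over edges gives $c^{(n)}\ge L\bigl(1+(R-1)\beta^2h^2\bigr)$, whereas $c^*=L\sqrt{1+(R-1)\beta^2h^2}$. The ratio is at least $1+\kappa Rh^2$.

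*Cases (c) and (d).* Take $m=R$ and $U=(u,\dots,u)$, and define

$$f(\Delta)=\frac{\|U\|}R\sum_i\langle\Delta_i,u\rangle,\qquad g(\Delta)=\|\Delta\|-f(\Delta),\qquad\Omega=\{\Delta:\min_i\langle\Delta_i,u\rangle\le1\}.$$

The function $g$ is nonnegative and subadditive. Its sum over the edges of a path from $S$ to $T$ is the cost of that path minus $c^*$. On $\Omega$, both norms satisfy $f(\Delta)\le1+\sqrt{1-1/R}\,\|\Delta\|$. Hence there is $C_1=C_1(R)$ with

$$\|\Delta\|\le C_1(1+g(\Delta))\qquad\text{for }\Delta\in\Omega.\tag{7}$$

Let $v(y)$ be the volume of $\{\Delta\in\Omega:g(\Delta)\le y\}$. For $y\ge1$, (7) gives $v(y)\le Cy^{Rd}$. For $y\le1$ it gives $\|\Delta\|\le2C_1$ on this set, and then $v(y)\le Cy^q$ with $q$ as follows.

- In case (c), the component of $\Delta$ orthogonal to $U$ has squared norm $\|\Delta\|^2-f(\Delta)^2\le Cy$. So $q=(Rd-1)/2$.
- In case (d), $0\le\|\Delta\|-\langle\Delta_i,u\rangle\le Ry$ for every $i$. The numbers $\langle\Delta_i,u\rangle$ thus differ by at most $Ry$, and $|\Delta_i^\perp|^2\le Cy$. So $q=R-1+R(d-1)/2$.

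For $\gamma\le1$ it follows that $\int_\Omega e^{-g/\gamma}=\int_0^\infty e^{-y}v(\gamma y)\,dy\le C\gamma^q$. Lemma 3 therefore applies with $\gamma=\kappa\lambda^{-R/q}=\kappa\rho(\lambda)$. Use it with $V_0=S$ and $x=L/(4C_1)$.

A path in $\hat{\mathbb G}$ need not be a chain, since robots may wait or revisit samples. A chain is extracted as follows. Let $Q$ be the first vertex of the path at which some robot is at its target. Given $V_j$, let $V_{j+1}$ be the first later vertex, strictly before $Q$, at which every robot is strictly farther along $u$ than at $V_j$. Let $V_k$ be the last vertex so defined, and put $V_{k+1}=Q$.

For $0\le j\le k$, some robot has made no progress relative to $V_j$ at the vertex just before $V_{j+1}$. One edge advances that robot by at most $1$, so $V_{j+1}-V_j\in\Omega$. Strict progress and the choice of $Q$ imply that $V_0,\dots,V_k$ is a chain.

Put $G=\sum_{j=0}^kg(V_{j+1}-V_j)$. By (7) and Lemma 3,

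$$L\le\|Q-S\|\le C_1(k+1+G)\le L/4+C_1+2C_1G/\gamma.$$

For $L\ge4C_1$ this gives $G\ge\gamma L/(4C_1)$. By subadditivity, the path costs at least $c^*+G$. Since $c^*=L\|U\|$, part (i) follows.

*Part (ii).* Return to the original units, with $t_i=s_i+u/2$. Choose $b\in[5\delta,10\delta]$ with $1/(2b)$ an integer. In the trajectory $\Sigma$, the odd-numbered robots advance together by $bu$, then the even-numbered robots do so, and so on.

Declare that robots $i,j$ of opposite parity collide unless $(q_i,q_j)$ is at Euclidean distance less than $\delta$ from the curve $(\sigma_i,\sigma_j)$. There are no other constraints. Then $\Sigma$ is $\delta$-robust. It is optimal because every robot moves monotonically along a straight line.

Let $x$ and $y$ be the displacements along $u$ of an odd and an even robot. On $\Sigma$ it holds that $x-y=\psi(x+y)$, where $\psi(z)$ is the distance from $z$ to $2b\mathbb Z$. Every free configuration therefore satisfies $|x-y-\psi(x+y)|\le2\delta$.

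Since $b>4\delta$, no affine function is within $2\delta$ of $\psi$ at three consecutive multiples of $b$. Hence $x+y$ varies by at most $3b$ along any free segment. Along such a segment, $x-y$ varies by at most $b+4\delta$, and each robot moves at most $2\delta$ orthogonally to $u$. Every robot thus moves at most $2b+4\delta\le24\delta$.

So, whatever the radius, all collision-free edges belong to the roadmap of radius $24\delta$. Part (i), case (a), applied with that radius completes the proof. ∎

### C. Asymptotic Optimality of $\hat{\mathbb G}$ and dRRT\*

**Definition 3** (following [1]). For a fixed instance and radii $r(n)$, the roadmap $\hat{\mathbb G}$ is *AO* if $\Pr[c^{(n)}\le(1+\epsilon)c^*]\to1$ for every $\epsilon>0$.

**Theorem 4.** *Fix any of the four costs and an instance with $0<c^*<\infty$. If $n\,r(n)^d\to\infty$, then $\hat{\mathbb G}$ is AO. The converse holds provided that no curve from $S$ to $T$ in the closure of $\mathbb C^{\rm f}$ costs less than $c^*$.*

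*Proof.* Suppose $\lambda\to\infty$, and fix a robust $\Sigma$ with $c(\Sigma)\le(1+\epsilon/2)c^*$. Replacing $r$ by $\min\{r,n^{-1/(2d)}\}$ only removes edges, so assume also that $r\to0$. With $p=\sqrt\lambda$, condition (1) holds for large $n$. Both $\rho(\lambda/p)$ and $5Re^{-p}$ tend to zero, so Theorem 1 gives AO.

For the converse, suppose that $\hat{\mathbb G}$ is AO and $\lambda$ is bounded along a subsequence. Enlarging $r$ preserves AO, so assume that $\lambda\ge1$ is constant along it. Take $\gamma$ from case (a) of the proof of Theorem 3. Choose finitely many unit vectors $u$ such that $(1+\gamma)\max_u\langle z,u\rangle\ge(1+\gamma/2)|z|$ for all $z$.

Apply Lemma 3 as in that case, with $x=2\log n$, to every robot, every such $u$ and every vertex as $V_0$. If $V_0$ is a sample, condition on it and use the remaining samples. The total failure probability is $O(1/n)$. In rescaled units, every simple path from $v$ to $v'$ whose interior vertices are samples then has length at least

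$$(1+\gamma)\langle v'-v,u\rangle-\gamma(1+2\log n).$$

Any walk can be loop-erased and split at $s_i$ and $t_i$ into at most three such paths. So, in the original units:

(∗) Every portion of a walk in $\mathbb G_i$, from $z$ to $z'$, has length at least $(1+\gamma/2)|z'-z|-O(r\log n)$.

Here $r\log n\to0$. By AO there are realizations that satisfy (∗) and contain collision-free paths $\Sigma_n$ with $\limsup c(\Sigma_n)\le c^*$. Parametrize these at constant speed. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a curve $\Sigma'$ from $S$ to $T$ in the closure of $\mathbb C^{\rm f}$.

Fix a partition of $[0,1]$ and apply (∗) to every robot on every part. For the three costs defined by a norm, the cost of a part is at least the norm of the vector of the robots' lengths on it. For maximum length, treat each robot separately. Letting $n\to\infty$ and then refining the partition gives

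$$c^*\ge(1+\gamma/2)\,c(\Sigma')\ge(1+\gamma/2)\,c^*,$$

a contradiction. ∎

Call a search procedure *convergent* if, on almost every fixed roadmap containing a solution, the probability that it returns a cheapest collision-free path tends to one with its iteration budget $\ell$. Let $c^{(n,\ell)}$ be the cost it returns. By Theorem 4 and dominated convergence, a convergent procedure satisfies

$$\lim_{n\to\infty}\lim_{\ell\to\infty}\Pr\bigl[c^{(n,\ell)}\le(1+\epsilon)c^*\bigr]=1$$

whenever $nr^d\to\infty$. For dRRT\* with total length, convergence on a fixed roadmap is stated in [1, Appendix A]. That statement does not involve $r$ and is not reproven here. The lower bounds apply to every procedure that returns a path of $\hat{\mathbb G}$.

## V. Discussion

The rates measure how much synchronization each cost demands. Under total or maximum length, waiting is free, and the team has the single-robot exponent. Under makespan the robots must reach samples at nearly the same moments, and the exponent decreases toward $2/(d+1)$ as $R$ grows.

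The analysis of case (a) also applies to a single roadmap with $n^R$ independent samples in dimension $Rd$, where it gives the rate $(\lambda^R)^{-2/(Rd-1)}$. This is exactly the rate of case (c). On balanced trajectories, the tensor product thus attains the same order of Euclidean accuracy from only $Rn$ samples. This is consistent with the two-robot comparison reported in [1]. Case (b) shows that the equivalence can fail when speeds are very unequal.

The constants were not optimized and grow rapidly with $d$. The results concern the paths that the roadmap contains and do not bound the time needed to find them. Theorem 3(ii) concerns random samples, so it does not settle whether the size in Theorem 2 is optimal among designed sample sets.

## References

[1] A. Dobson, K. Solovey, R. Shome, D. Halperin, K. E. Bekris. Scalable asymptotically-optimal multi-robot motion planning. arXiv:1706.09932, 2017.

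[2] R. Shome, K. Solovey, A. Dobson, D. Halperin, K. E. Bekris. dRRT\*: Scalable and informed asymptotically-optimal multi-robot motion planning. *Autonomous Robots*, 2020.

[3] P. Švestka, M. Overmars. Coordinated path planning for multiple robots. *Robotics and Autonomous Systems*, 1998.

[4] K. Solovey, O. Salzman, D. Halperin. Finding a needle in an exponential haystack: Discrete RRT for exploration of implicit roadmaps in multi-robot motion planning. *IJRR*, 2016.

[5] S. Karaman, E. Frazzoli. Sampling-based algorithms for optimal motion planning. *IJRR*, 2011.

[6] L. Janson, B. Ichter, M. Pavone. Deterministic sampling-based motion planning: Optimality, complexity, and performance. arXiv:1505.00023.

[7] K. Solovey, M. Kleinbort. The critical radius in sampling-based motion planning. *IJRR*, 2020.

[8] M. Tsao, K. Solovey, M. Pavone. Sample complexity of probabilistic roadmaps via ε-nets. arXiv:1909.06363.

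[9] D. Dayan, K. Solovey, M. Pavone, D. Halperin. Near-optimal multi-robot motion planning with finite sampling. arXiv:2011.08944.

[10] I. Panasoff, K. Solovey. Effective sampling for robot motion planning through the lens of lattices. arXiv:2502.04908.

[11] C. H. Huang, R. Xing, B. Plancher, Z. Kingston. MR. POP: Multi-robot parallel optimizing planner for almost-surely asymptotically optimal planning. arXiv:2609.30644.

[12] K. Dubin, C. Gorski, M. Michelen. The geometry of the giant component of random geometric graphs. arXiv:2606.01627.

[13] J. Díaz, D. Mitsche, G. Perarnau, X. Pérez-Giménez. On the relation between graph distance and Euclidean distance in random geometric graphs. *Advances in Applied Probability*, 2016.

[14] S. Bhore, C. D. Tóth. Euclidean Steiner spanners: Light and sparse. arXiv:2206.09648.

[15] Y. Solomon, B. Weiss. Dense forests and Danzer sets. arXiv:1406.3807.

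[16] M. Penrose. *Random Geometric Graphs*. Oxford University Press, 2003.

[17] C. D. Howard, C. M. Newman. Euclidean models of first-passage percolation. *Probability Theory and Related Fields*, 1997.

[18] G. Grimmett. *Percolation*, 2nd ed. Springer, 1999.

## Appendix: Proof of Lemma 2

The proof is a Peierls argument. It uses three standard facts; see [16, Chapter 9] and [18].

1. For $d\ge2$, site percolation on $\mathbb Z^d$ almost surely has an infinite open cluster when the parameter is close enough to $1$.
2. In a graph of bounded degree, at most $C^k$ connected sets of $k$ vertices contain a given vertex.
3. $\mathbb R^d$ is unicoherent: if it is the union of two closed connected sets, their intersection is connected.

Drop the index $i$. Take the cells to be closed, and call two cells adjacent if they intersect. Assign to each point $x$, by a fixed rule, a cell $z(x)$ that contains it. Cells are empty of $P$ independently, each with probability $\pi_0=e^{-\kappa\lambda}$. For $\lambda\ge C$, Facts 1 and 2 show that almost surely there is an infinite component $\mathcal U$ of occupied cells, and that every connected set of empty cells is finite.

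Call the components of the complement of $\mathcal U$ *holes*. For a hole $K$, let $\partial^-K$ be the set of its cells adjacent to $\mathcal U$. All of these are empty. Let $\partial^+K$ be the set of cells of $\mathcal U$ adjacent to $K$.

The complement of $K$ is connected, since it consists of $\mathcal U$ and of other holes, each adjacent to $\mathcal U$. By Fact 3, the union of the cells in $K$ meets the union of the remaining cells in a connected set $\Gamma$. Each of the families $\partial^-K$ and $\partial^+K$ covers $\Gamma$, and each of their cells meets $\Gamma$. Both families are therefore connected. In particular $\partial^-K$ is finite, and $\#\partial^+K\le3^d\,\#\partial^-K$.

The exterior of the bounding box of $\partial^-K$ is connected, avoids $\Gamma$, and contains cells of $\mathcal U$. Hence $K$ lies inside that box.

Put $D(z)=\#\partial^-K$ if the cell $z$ lies in the hole $K$, and $D(z)=0$ if $z\in\mathcal U$. If $D(z)=k\ge1$, then a connected set of $k$ empty cells lies within $k$ cells of $z$ in every coordinate. By Fact 2,

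$$\Pr[D(z)=k]\le(2k+1)^d(C\pi_0)^k.$$

Let $B(y)$ be the maximum of $D$ over the cells within distance $1$ of $z(y)$. There are at most $C$ such cells, so (i) follows for $\lambda\ge C$.

For $x\in P^+\cup\{s,t\}$ with $z(x)\in\mathcal U$, put $\phi(x)=x$. Such an $x$ is not the center of an empty cell added to $P$, so it is a vertex of $\mathbb H$. If $z(x)$ lies in a hole $K$, let $\phi(x)$ be a fixed point of $P$ in a cell of $\partial^+K$.

Now let $x,x'$ be within $1/2$ of $y$. If $B(y)=0$, their cells are in $\mathcal U$, and $\phi$ fixes both points.

Otherwise, take a sequence of at most $C$ successively adjacent cells from $z(x)$ to $z(x')$, all meeting the segment $xx'$. Each maximal run of cells outside $\mathcal U$ lies in one hole $K$. The cells just before and after the run, where they exist, belong to $\partial^+K$. Replace each run by the whole of $\partial^+K$.

The result is a connected family of at most $CB(y)$ occupied cells. It lies within $CB(y)$ of $y$ and covers $\phi(x)$ and $\phi(x')$. Points in equal or adjacent cells are at distance at most $1/5$. Choosing one point of $P$ in each cell along a simple path through the family gives the walk required in (ii). ∎
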